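# A SHORT PROOF OF THE SEMIDEFINITE PARAMETRIZATION OF NONNEGATIVE PSEUDOPOLYNOMIAL MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genin, Hachez, Nesterov, and Van Dooren characterized the pseudopolynomial matrices that are nonnegative on the unit circle, the real axis, or the imaginary axis by means of constant nonnegative definite matrices. Their proofs invoke spectral factorization or the positive real lemma. A direct proof is given here. On the circle, the Fejér means of a nonnegative pseudopolynomial matrix have an explicit rectangular factor of large degree. Orthogonal projections remove the excess degree, and a convergent subsequence completes the argument. The other two contours follow by a change of variable. No strict positivity or rank condition is needed, and the polynomial spectral factorization on the circle is obtained as a consequence.

**Key words.** positive polynomials, Toeplitz matrices, Fejér–Riesz theorem, sums of squares

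**AMS subject classifications.** 47A68, 15B48, 90C22

## 1. Introduction

The subject of this paper is the convex cone of pseudopolynomial matrices of a given degree that are nonnegative definite on the unit circle, the real axis, or the imaginary axis. Extending a scalar result of Nesterov [14], Genin, Hachez, Nesterov, and Van Dooren [9, Theorems 4.2, 4.4, and 4.5] showed that this cone is an explicit linear image of the cone of nonnegative definite matrices. All the optimization methods of [9] rest on that theorem. Its difficult half is a form of the matrix Fejér–Riesz theorem, which [9] takes from spectral factorization theory [17] or from the positive real lemma. Our purpose is to prove it with elementary matrix algebra and one limit.

Several routes to the matrix Fejér–Riesz theorem are known. The short argument of [7] starts from Wiener's factorization theorem. Ephremidze [6] builds a rational factor from the scalar theorem and then relocates its poles and zeros. Hanselka and Sinn [10] use the theory of quadratic forms. Rosenblum's proof (see [4]) and those of Dritschel [3] and Dritschel and Woerdeman [5] work with an infinite Toeplitz operator. Finally, duality proofs combine a separation or extension theorem with a realization of positive functionals; see [11, 12] and, for the positive real lemma, [15].

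The present proof joins two known devices. The first is that Fejér means of nonnegative functions are sums of squares. Dritschel [3] used this for strictly positive polynomials in several variables, obtaining squares of possibly very high degree (see also [4, section 5]). The second is the extraction of a degree-one factor from a polynomial matrix $G$ that satisfies $G^*G=I$ on the circle, which is standard in filter bank theory [16]. The point of this paper is that the extraction needs only the vanishing of the top coefficient of $G^*G$. It therefore removes all the excess degree introduced by the first device. We have not found this combination in the literature. Related arguments, based on chordal graphs, use averages over finite sections [1] or translations of the supports of squares [8].

In section 2, the notation is fixed. In section 3, the degree reduction is established.

In section 4, the characterization is proved for each of the three contours. The whole difficulty is dealt with in Lemma 3.1 and Theorem 4.1.

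In section 5, two known complements are derived: the description of all representing matrices, and the existence of one whose rank does not exceed the order of the pseudopolynomial matrix. In section 6, the proof is compared with its predecessors.

## 2. Pseudopolynomial matrices

All matrices are complex, $j$ is the imaginary unit, and $M\succeq0$ means that $M$ is Hermitian and nonnegative definite. A pseudopolynomial matrix is a finite sum $G(p)=\sum_k G_kp^k$ in which negative powers are allowed. Its paraconjugate is

$$G_*(z)=\sum_k G_k^*z^{-k}\quad\text{for the unit circle},\qquad G_*(x)=\sum_k G_k^*x^{k}\quad\text{for the real axis}.$$

On the contour itself, $G_*(p)=G(p)^*$. Two pseudopolynomial matrices that agree on the contour have the same coefficients.

Integers $m\ge1$ and $n\ge0$ are fixed throughout, and leading coefficients are allowed to vanish. We write

$$\Pi(p)=\begin{bmatrix}I_m&pI_m&\cdots&p^nI_m\end{bmatrix}^T .$$

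The letter $Y$ denotes a matrix with $m\times m$ blocks $Y_{i,l}$, $0\le i,l\le n$. Sums of such blocks run over this range of indices.

## 3. Degree reduction

On the unit circle, cancellations can make the degree of $G_*G$ smaller than that of $G$. In that case $G$ can be shortened.

**Lemma 3.1.** *Let $G(z)=\sum_{k=0}^{d}G_kz^k$ be an $r\times m$ polynomial matrix such that $G_*(z)G(z)$ contains no power $z^k$ with $k>n$. Then $G_*G=H_*H$ for some $r\times m$ polynomial matrix $H(z)$ of degree at most $n$.*

*Proof.* Suppose that $d>n$. The coefficient of $z^d$ in $G_*G$ is $G_0^*G_d$, so $G_0^*G_d=0$. The orthogonal projector $E$ onto the range of $G_0$ therefore satisfies $(I-E)G_0=0$ and $EG_d=0$. Hence

$$\bigl[E+z^{-1}(I-E)\bigr]\,G(z)$$

has no term in $z^{-1}$ or in $z^d$, and is a polynomial matrix of degree at most $d-1$. The bracket is unitary for $|z|=1$, so this matrix can replace $G$ without changing $G_*G$. Repeat until the degree is at most $n$. ∎

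## 4. Parametrization of nonnegative pseudopolynomial matrices

### 4.1. Unit circle

For $P(z)=\sum_{k=-n}^nP_kz^k$, comparison of coefficients shows that the identity $P(z)=\Pi_*(z)Y\Pi(z)$ amounts to

$$P_k=\sum_{l-i=k}Y_{i,l},\qquad k=-n,\dots,n.\tag{4.1}$$

**Theorem 4.1.** *An $m\times m$ pseudopolynomial matrix $P(z)=\sum_{k=-n}^nP_kz^k$ satisfies $P(z)\succeq0$ for all $|z|=1$ if and only if (4.1) has a solution $Y\succeq0$.*

*Proof.* If $Y\succeq0$, then $\Pi(z)^*Y\Pi(z)\succeq0$. Conversely, let $P\succeq0$ on the circle. For $N>n$, set $V(z)=[I_m\ \ zI_m\ \cdots\ z^{N-1}I_m]^T$ and

$$T=\frac1{2\pi}\int_0^{2\pi}V(e^{j\theta})\,P(e^{j\theta})\,V(e^{j\theta})^*\,d\theta\succeq0 .$$

The $(i,l)$ block of $T$ is $P_{l-i}$ (zero if $|l-i|>n$), so $P_k$ occupies $N-|k|$ positions. The polynomial matrix $G(z)=N^{-1/2}\,T^{1/2}\,V(z)$ thus satisfies

$$G_*(z)G(z)=\frac1N\,V_*(z)\,T\,V(z)=\sum_{k=-n}^n\Bigl(1-\frac{|k|}N\Bigr)P_kz^k .$$

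By Lemma 3.1, this equals $H_*H$ for some $H(z)=\sum_{k=0}^nH_kz^k$. The matrix $Y^{(N)}=[H_0\ \cdots\ H_n]^*[H_0\ \cdots\ H_n]$ is nonnegative definite, has order $(n+1)m$, and satisfies

$$\sum_{l-i=k}Y^{(N)}_{i,l}=\Bigl(1-\frac{|k|}N\Bigr)P_k,\qquad k=-n,\dots,n.\tag{4.2}$$

Taking $k=0$ gives $\operatorname{Trace}Y^{(N)}=\operatorname{Trace}P_0$. Nonnegative definite matrices of fixed order and trace form a compact set, so a subsequence of $Y^{(N)}$ converges to some $Y\succeq0$. In the limit, (4.2) becomes (4.1). ∎

This is [9, Theorem 4.4]. The sum there is taken over $i-l=k$, and reversing the order of the block rows and columns of $Y$ converts one convention into the other.

### 4.2. Real axis

For $P(x)=\sum_{k=0}^{2n}P_kx^k$, the identity $P(x)=\Pi_*(x)Y\Pi(x)$ amounts to

$$P_k=\sum_{i+l=k}Y_{i,l},\qquad k=0,\dots,2n.\tag{4.3}$$

The usual Cayley transform now gives [9, Theorem 4.2].

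**Theorem 4.2.** *An $m\times m$ polynomial matrix $P(x)=\sum_{k=0}^{2n}P_kx^k$ satisfies $P(x)\succeq0$ for all real $x$ if and only if (4.3) has a solution $Y\succeq0$.*

*Proof.* Sufficiency is immediate, as before. For necessity, put $z=(x-j)/(x+j)$. The $2n+1$ polynomials

$$(x-j)^{n+k}(x+j)^{n-k}=(1+x^2)^nz^k,\qquad k=-n,\dots,n,$$

are linearly independent because the powers of $z$ are. They form a basis of the polynomials of degree at most $2n$, so $P(x)=(1+x^2)^nQ(z)$ for some $Q(z)=\sum_{k=-n}^nQ_kz^k$.

As $x$ runs over the real axis, $z$ covers the unit circle except for the point $1$. By continuity, $Q\succeq0$ on the whole circle, and Theorem 4.1 gives $Q(z)=\Pi(z)^*W\Pi(z)$ there, with $W\succeq0$. The blocks of $(x+j)^n\Pi(z)$ are polynomials in $x$ of degree at most $n$. Hence $(x+j)^n\Pi(z)=L\,\Pi(x)$ for a constant matrix $L$. Since $|x+j|^2=1+x^2$ for real $x$,

$$P(x)=\Pi(x)^*\,L^*WL\,\Pi(x),$$

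and $Y=L^*WL\succeq0$ solves (4.3). ∎

### 4.3. Imaginary axis

The remaining case is [9, Theorem 4.5], and it is reduced to the real axis as in that paper.

**Theorem 4.3.** *An $m\times m$ polynomial matrix $P(s)=\sum_{k=0}^{2n}P_ks^k$ satisfies $P(s)\succeq0$ for all $s\in j\mathbb R$ if and only if there is a matrix $Y\succeq0$ with*

$$P_k=(-j)^k\sum_{i+l=k}Y_{i,l},\qquad k=0,\dots,2n.$$

*Proof.* Apply Theorem 4.2 to $P(jx)$, whose coefficients are $j^kP_k$. ∎

## 5. The set of representing matrices

The proof of the main theorem is complete. This section recovers the remaining information on $Y$ that is provided by the theorems and proofs of [9, section 4].

### 5.1. Linear parametrization

Let $Z$ be the matrix of order $(n+1)m$ with blocks $I_m$ on its first block superdiagonal and zeros elsewhere. Let $\mathcal X$ be the space of matrices of that order whose last block row and last block column vanish. The next statement contains [9, Theorems 4.1 and 4.3].

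**Theorem 5.1.** *Let $Y$ and $Y_0$ be Hermitian. The identity $\Pi_*Y\Pi=\Pi_*Y_0\Pi$ holds*

- *on the real axis if and only if $Y-Y_0=Z^TX-XZ$ for some $X=-X^*\in\mathcal X$;*
- *on the unit circle if and only if $Y-Y_0=X-Z^TXZ$ for some $X=X^*\in\mathcal X$.*

*Proof.* Identify a block matrix $D$ with the polynomial $D(u,v)=\sum_{i,l}D_{i,l}u^iv^l$. For $X\in\mathcal X$, the two right-hand sides correspond to $(u-v)X(u,v)$ and $(1-uv)X(u,v)$.

Take $D=Y-Y_0$. The identity in question reads $D(x,x)=0$ in the first case and $D(z^{-1},z)=0$ in the second. Monomials with the same $i+l$ are congruent modulo $u-v$, and those with the same $l-i$ are congruent modulo $1-uv$. The two conditions are therefore equivalent to the divisibility of $D(u,v)$ by $u-v$ and by $1-uv$, respectively. The quotient $X$ has degree less than $n$ in each variable, so it belongs to $\mathcal X$.

Passing from $D$ to $D^*$ exchanges $u$ and $v$ and takes the conjugate transpose of each coefficient. This operation changes the sign of $u-v$ and fixes $1-uv$. Since $D=D^*$ and the quotient is unique, $X=-X^*$ in the first case and $X=X^*$ in the second. ∎

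### 5.2. Spectral factorization

The matrix $Y$ that [9] builds from a spectral factor has rank at most $m$. This bound, and the factor itself, can be deduced from Theorem 4.1. The computation below is the classical one behind Robinson's energy-delay theorem (see [2]). Selecting a spectral factor by optimizing over $Y$ is also a known idea [13].

**Theorem 5.2.** *Let the $m\times m$ matrix $P(z)=\sum_{k=-n}^nP_kz^k$ be nonnegative definite on the unit circle and not identically zero. Then $P=G_*G$ for an $r\times m$ polynomial matrix $G$ of degree at most $n$ such that $G(a)$ has full row rank for every $|a|<1$. In particular, $r\le m$.*

*Proof.* The solutions $Y\succeq0$ of (4.1) form a nonempty compact set. Choose one that minimizes $\delta=\sum_kk\operatorname{Trace}Y_{k,k}$. Write $Y=R^*R$, where $R=[G_0\ \cdots\ G_n]$ has $r$ linearly independent rows. Then $G(z)=R\,\Pi(z)$ satisfies $G_*G=P$, and $\delta=\sum_kk\|G_k\|_F^2$.

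Suppose that the rows of $G(a)$ are dependent for some $|a|<1$. After multiplying $R$ on the left by a unitary matrix, we may assume that the first row $g(z)$ of $G(z)$ vanishes at $a$. Thus $g(z)=(z-a)h(z)$, where $h$ has degree less than $n$, and $h\ne0$ because $R$ has no zero row.

Replace $g$ by $\hat g(z)=(1-\bar az)h(z)$. The degree remains at most $n$, and $G_*G$ is unchanged because $|z-a|=|1-\bar az|$ on the circle. With $h_{-1}=h_n=0$, the coefficients are $g_k=h_{k-1}-ah_k$ and $\hat g_k=h_k-\bar ah_{k-1}$, so that

$$\|g_k\|^2-\|\hat g_k\|^2=(1-|a|^2)\bigl(\|h_{k-1}\|^2-\|h_k\|^2\bigr).$$

Multiplying by $k$ and summing shows that $\delta$ decreases by $(1-|a|^2)\sum_k\|h_k\|^2>0$. This contradicts the choice of $Y$. ∎

Thus $Y$ can be chosen of rank at most $m$ in Theorem 4.1, with $Y=0$ when $P=0$. The same holds in Theorems 4.2 and 4.3, since $\operatorname{rank}L^*WL\le\operatorname{rank}W$.

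## 6. Conclusion

The characterization of [9] has been proved in full, including matrices that are singular at some or all points of the contour. Apart from explicit identities, the proof uses three facts about constant finite matrices: nonnegative definite matrices have square roots, subspaces have orthogonal projectors, and bounded sequences have convergent subsequences.

Simplicity is partly a matter of judgment, but the steps saved over the shortest earlier proofs known to us can be listed.

- The elementary proof of [6] assumes $\det P\not\equiv0$. It needs the scalar Fejér–Riesz theorem, elimination over the rational functions, the removal of poles and zeros, and an analyticity argument for the degree. Sections 3 and 4 above involve no roots, poles, or determinants, and they prove the scalar case along with the rest.
- The proof of [5] obtains $Y$ as the difference of two consecutive Schur complements of an infinite Toeplitz operator. Even when it is cut down to the existence of $Y$, one must construct these complements for an operator that need not be invertible and prove their recurrence. Here an arbitrary factor of a finite section suffices, and no relation between different sections is needed.
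- A proof by separation needs the closedness of the cone, which is the compactness step of Theorem 4.1. It then needs a separation theorem and a representation of every nonnegative block Toeplitz matrix by point evaluations, obtained by extending an isometry and diagonalizing it. Those steps are replaced here by one Fejér identity and Lemma 3.1.

The works [5, 6] also produce an outer factor, for operator coefficients in the case of [5]. The theorem of [9] does not require such a factor, and for matrix coefficients on the circle it is supplied by Theorem 5.2.
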